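# Monitoring network changes with optimal delay under unknown spatial and temporal dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge weights of a dynamic network are correlated with each other and over time, and usually neither correlation is known. Chen, Okhrin and Wang (2021) gave a monitoring rule whose probability of ever raising a false alarm is at most $\alpha$. For an $s$-sparse change of Euclidean size $\eta$ at time $\tau$ in dimension $p$, their delay bound has order $\sqrt{s\tau\log(p\tau/\alpha)}/\eta$. We determine the optimal delay, including its leading constant. For unit-variance Gaussian noise with arbitrary spatial correlation, and under mild growth conditions, it is asymptotic to $2s\eta^{-2}\log\{p\tau\eta^2/(s^2\alpha)\}$. More generally, one rule attains the minimax delay for every sparse profile of change sizes. We then remove the need to know the temporal dependence. A self-normalised rule has finite-sample level $\alpha$ for every square-summable filter of sub-Gaussian innovations. Under short memory it attains the same sharp constant as a rule that knows the filter. Under long memory it attains the optimal order.

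Keywords: Change point, network, minimax delay, self-normalisation, long memory

## 1 Introduction

A network under surveillance produces one time series for each edge or node. Edges that share a node tend to move together, and today's weights resemble yesterday's. Either effect can be mistaken for a structural change. This paper asks how quickly a change can be detected when both are unknown.

Chen, Okhrin and Wang (2021) addressed this problem with their Network Sequential Monitoring (NSM) algorithm. Their Theorems 1–3 allow any spatial correlation and a sub-Gaussian linear process in time. They control the false alarm probability over an infinite horizon. The delay bound, however, grows like $\sqrt\tau$, and the threshold requires a known bound on the temporal filter.

Shorter delays are known when the observations are independent over time. For one stream of known scale and a jump $\theta$, Yu et al. (2023) and Moen (2025) obtain the order $\theta^{-2}\log(\tau/\alpha)$. A Bonferroni correction turns this into $\|\theta\|_\infty^{-2}\log(p\tau/\alpha)$ for $p$ dependent streams. The constants are not sharp, and the lower bounds in those papers and in Tang et al. (2026) leave a gap of order $\log\tau$. Chan (2017) and Chen, Wang and Samworth (2022) pool evidence across streams, but take the streams to be independent. Closest to our aggregation step, Dandapanthula and Ramdas (2025) apply a step-up rule to dependent streams. Their delay bounds assume known means, and their optimality result concerns a fixed number of independent streams. The maximum-norm monitors of Gösmann et al. (2022) and Bastian et al. (2026) have asymptotic level. The former allows weak temporal dependence over a finite horizon, and the latter has a delay bound polynomial in the training length.

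We improve the guarantee of Chen, Okhrin and Wang in two ways. First, we give finite-sample upper and lower bounds that agree to first order. Write $\theta_{(1)}\ge\dots\ge\theta_{(p)}$ for the ordered absolute entries of the change. When it is small compared with $\tau$, the minimax delay under arbitrary spatial correlation solves
$$
d\sim\min_k\frac{2}{\theta_{(k)}^2}\log\frac{p\tau}{k\alpha d}.
$$
The lower bound applies even to rules that know the correlation matrix.

Second, we construct a rule that needs no information about the temporal filter or the noise scale. Its validity rests on an inequality of empirical Bernstein type, in which the maximum of the periodogram pays for the unknown dependence. Recent self-normalised inequalities for time series, such as those of Yuan (2025), assume mixing. Ours holds for every square-summable filter.

Section 2 presents the algorithm and its guarantees, Section 3 concludes, and Section 4 contains the proofs.

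## 2 Online change detection via exceedance counts

### 2.1 Description of the network data

Let $X_t\in\mathbb R^p$ collect the edge weights, or the node degrees, at time $t$. We assume that
$$
X_t=\mu+\theta\,\mathbf 1\{t>\tau\}+W_t,\qquad t=1,2,\dots,
$$
where $W_t$ is centred noise and $\mu$, $\theta$ and $\tau\in\mathbb N\cup\{\infty\}$ are unknown. Let $s=\|\theta\|_0$, and let $\mathcal C$ be the set of positive semidefinite $p\times p$ matrices with unit diagonal.

Fix $\alpha\in(0,1/2]$ and put $L_t=25+\log(pt/\alpha)$. For finite $\tau$ and a delay $d\in\mathbb N$, write
$$
L=L_\tau,\qquad h(d)=\frac{\tau d}{\tau+d},\qquad z_k(d)=\sqrt{2\log\frac{p\tau}{k\alpha h(d)}}.
$$
Note that $z_k(d)\le\sqrt{2L}$, and that $z_k(d)$ decreases in $k$ and $d$. We write $\bar X_{(u,v],j}$ for the average of $X_{u+1,j},\dots,X_{v,j}$.

### 2.2 The monitoring algorithm

At time $t$ we examine the window lengths
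$$
\mathcal G_t=\{w=2^im:\ i\ge0,\ 2^i\mid t,\ m\in\mathbb N,\ m\le L_t,\ w<t\}.
$$
For $w\in\mathcal G_t$ and $k$ in the set $\mathcal K$ of powers of two in $\{1,\dots,p\}$, define
$$
\lambda_{t,w,k}=\log\frac{p\,t\,L_t^7}{k\,w\,\alpha}.
$$
When the noise scale is known, coordinate $j$ is *flagged at* $(t,w,\lambda)$ if
$$
|T_j|>\sqrt{2\lambda},\qquad T_j=\sqrt{\frac{w(t-w)}t}\,\big(\bar X_{(t-w,t],j}-\bar X_{(0,t-w],j}\big).\tag{1}
$$
A second flagging rule is given in Section 2.4.

> **Algorithm 1.** For $t=2,3,\dots$:
>
> 1. For each $w\in\mathcal G_t$ and $k\in\mathcal K$, count the coordinates flagged at $(t,w,\lambda_{t,w,k})$.
> 2. If the count is at least $k$ for some $(w,k)$, stop and output $\hat\tau=t$.

Counting exceedances under arbitrary dependence goes back to Rüger (1978) and Hommel (1983). The penalty $\log(t/w)$ follows Dümbgen and Spokoiny (2001). Similar grids are used by Arias-Castro et al. (2005) and Moen (2025).

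### 2.3 Theoretical guarantees

In this subsection the $W_t$ are independent $N_p(0,\Sigma)$ vectors with $\Sigma\in\mathcal C$, and Algorithm 1 uses the flags (1).

**Theorem 1.** *If there is no change, then $\mathbb P(\hat\tau<\infty)\le\alpha$.*

**Theorem 2.** *Let $\tau,d\in\mathbb N$ and $\delta\in(0,1)$. If*
$$
\sqrt{h(d)}\,\theta_{(k)}\ge z_k(d)+60\sqrt{\log(L/\delta)}\quad\text{for some }k,\tag{2}
$$
*then $\mathbb P(\hat\tau\le\tau+d)\ge1-\delta$.*

For a first comparison, let $\|\theta\|_2\ge\eta$ and take $k=1$ and $\delta=\alpha$. The delay is then $O(1+sL/\eta^2)$ once $\tau$ exceeds a constant multiple of $sL/\eta^2$. The NSM bound has the order of the geometric mean of $sL/\eta^2$ and $\tau$.

A lower bound must leave the time and position of the change uncertain, since a rule could otherwise be tailored to them. Let $\mathcal A(\tau,\theta)$ consist of all $(\mu',\tau',\theta')$ such that
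$$
(1-1/L)\tau<\tau'\le\tau,\qquad\|\theta'\|_0\le2s,\qquad\theta'_{(k)}\ge\theta_{(k)}\ \text{ for all }k.
$$
These changes occur near $\tau$ and are at least as large as $\theta$ after relabelling the coordinates.

**Theorem 3.** *Let $1\le s\le p/2$, $\tau,d\in\mathbb N$ and $\delta\in(0,1)$. Suppose that*
$$
\sqrt{h(d)}\,\theta_{(k)}\le z_k(d)-9\sqrt{\log(L/\delta)}\quad\text{for all }k\le s.\tag{3}
$$
*Then there is $\Sigma\in\mathcal C$ with the following property. Every stopping time $\tilde\tau$, possibly randomised, that has $\mathbb P(\tilde\tau<\infty)\le\alpha$ when $X_t=W_t$ satisfies*
$$
\inf_{\mathcal A(\tau,\theta)}\mathbb P(\tau'<\tilde\tau\le\tau'+d)\le\alpha+\delta.
$$
*If the nonzero entries of $\theta$ have equal magnitude, this holds for all $1\le s\le p$, even with the infimum restricted to $\|\theta'\|_0=s$.*

For fixed $\delta$, conditions (2) and (3) differ only by a term of order $\sqrt{\log L}$. They therefore identify the critical delay
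$$
d^*(\theta)=\min\big\{d\in\mathbb N:\sqrt{h(d)}\,\theta_{(k)}\ge z_k(d)\text{ for some }k\big\}.
$$

**Corollary 4.** *Consider a sequence of problems in which $s\le p/2$ and $d^*=d^*(\theta)$ satisfies*
$$
d^*\to\infty,\qquad d^*=O(\tau),\qquad z_s(d^*)^2/\log L\to\infty.\tag{4}
$$
*Fix $\varepsilon\in(0,1)$ and put $d_\pm=\lfloor(1\pm\varepsilon)d^*\rfloor$.*

*(i) Uniformly over $\Sigma\in\mathcal C$ and $\mathcal A(\tau,\theta)$, we have $\mathbb P(\hat\tau\le\tau'+d_+)\to1$.*

*(ii) For some $\Sigma\in\mathcal C$, every rule of level $\alpha$ has $\inf_{\mathcal A(\tau,\theta)}\mathbb P(\tau'<\tilde\tau\le\tau'+d_-)\le\alpha+o(1)$.*

*The same conclusions hold, for any $s\le p$, when $\theta'$ ranges instead over $\{\|\theta'\|_0\le s,\ \|\theta'\|_2\ge\eta\}$ and $d^*$ is computed from a vector with $s$ entries equal to $\eta/\sqrt s$. If also $d^*=o(\tau)$, then*
$$
d^*\sim\frac{2s}{\eta^2}\log\frac{p\tau\eta^2}{s^2\alpha}.
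$$

For example, take an undirected network on $N$ nodes. In the regime of the last display, a shift of size $c$ in one edge has $d^*\sim2c^{-2}\log(N^2\tau c^2/\alpha)$. The same shift in $N-1$ edges has $d^*\sim2c^{-2}\log(N\tau c^2/\alpha)$. Under the least favourable correlation, the extra edges at most halve the delay.

### 2.4 Extension to unknown temporal dependence

We now assume only the following.

**(A)** For each $j$, $W_{t,j}=\sum_{\ell\ge0}\beta_{\ell,j}\xi_{t-\ell,j}$ with $\sum_\ell\beta_{\ell,j}^2<\infty$. The innovations $(\xi_{t,j})_{t\in\mathbb Z}$ are independent, have mean $0$ and variance $1$, and satisfy $\mathbb Ee^{u\xi_{t,j}}\le e^{\kappa^2u^2/2}$ for all $u\in\mathbb R$.

Here $\kappa\ge1$ is known. Nothing is assumed about the joint law of different coordinates. This contains the model of Theorem 3 of Chen, Okhrin and Wang, with $\kappa$ a universal multiple of their constant $C$.

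Suppose first that a bound $\sum_\ell|\beta_{\ell,j}|\le B$ is known. The proofs of Theorems 1 and 2 use only sub-Gaussian tail bounds for each $T_j$. By Young's inequality, both theorems therefore hold under (A) for the data $X_t/(\kappa B)$.

The July 2021 statement of their Theorem 3 assumes only $|\sum_\ell\beta_\ell|\le B$, and it needs a strengthening of this kind. Indeed, take standard Gaussian innovations, $\beta_0=A+1$ and $\beta_1=-A$. As $A\to\infty$, the laws of $X_1,\dots,X_{2\tau}$ with and without a given change merge in total variation.

Our second flagging rule needs no bound on the filter. Fix $(t,w,\lambda)$ and a coordinate, whose index we suppress. Put
$$
n=\lfloor t/(5w)\rfloor,\qquad\nu=K_0\kappa^8\lambda^2\log(en)/n,
$$
where $K_0$ is a universal constant specified in Section 4. No flag is raised unless $n\ge2$ and $\nu\le1$. In that case define
$$
Y_u=\bar X_{(u-w,u]}-\bar X_{(u-(n+1)w,\,u-w]},\qquad y_l=Y_{t-lw},\qquad y'_l=Y_{t-lw}-Y_{t-lw-1}
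$$
for $0\le l\le3n$. These involve only $X_1,\dots,X_t$. Let
$$
\hat\sigma^2=\frac1n\sum_{l=2}^{n+1}y_l^2,\qquad S=\max_{|z|=1}\Big|\sum_{l=2}^{3n}y_lz^l\Big|,\qquad S'=\max_{|z|=1}\Big|\sum_{l=2}^{3n}y'_lz^l\Big|,
$$
and set $\tilde\sigma=\hat\sigma+\nu S$. The coordinate is flagged if
$$
|y_0|>\sqrt{2\lambda}\,\min\Big\{\kappa\tilde\sigma,\ \tilde\sigma+K_0\kappa^3\sqrt{\lambda SS'/n}\Big\}.\tag{5}
$$
The term $\nu S$ guards against serial dependence. The term containing $S'$ guards against non-Gaussian tails, and it keeps $\kappa$ out of the leading constant.

When all coordinates share one filter, write $f(\omega)=|\sum_\ell\beta_\ell e^{\mathrm i\ell\omega}|^2$.

**Theorem 5.** *Assume (A), and let $\hat\tau$ be the output of Algorithm 1 with the flags (5).*

*(a) If there is no change, then $\mathbb P(\hat\tau<\infty)\le\alpha$.*

*(b) There is a universal $K$ such that the following holds for $\delta\in[e^{-L},1)$ and $d\le\tau/(K\kappa^8L^3)$. Let $B,\sigma>0$ satisfy, for every $j$ and every integer $w\in[d/2,d]$,*
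$$
\|\mathrm{Cov}(W_{1,j},\dots,W_{2\tau,j})\|_{\rm op}\le B^2,\qquad\mathrm{Var}(W_{1,j}+\dots+W_{w,j})\le\sigma^2w.
$$
*Put*
$$
\bar\sigma=\min\{\kappa\sigma,\ \sigma+K\kappa^4BLd^{-1/4}\}+K\kappa^{10}BL^{7/2}\sqrt{d/\tau}.
$$
*If $\sqrt d\,\theta_{(k)}\ge\bar\sigma\{z_k(d)+K\kappa\sqrt{\log(L/\delta)}\}$ for some $k$, then $\mathbb P(\hat\tau\le\tau+d)\ge1-\delta$.*

*(c) Suppose the filter is common, $1/f$ is integrable and the innovation vectors are independent $N_p(0,\Sigma)$. Then Theorem 3 holds with the factor $\sqrt{h(d)}$ in (3) replaced by $\sqrt{H(d)}$, where*
$$
H(d)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin^2(d\omega/2)}{\sin^2(\omega/2)}\,\frac{\mathrm d\omega}{f(\omega)}.
$$

Finite $B$ and $\sigma$ exist for every filter, and the algorithm uses neither. Comparing (b) with (c) shows that ignorance of the filter costs very little.

**Corollary 6.** *Fix $\kappa$ and a common filter, and let $s\le p/2$. In each case below, conclusion (i) of Corollary 4 holds for the flags (5), uniformly over innovations satisfying (A). Conclusion (ii) holds for Gaussian innovations, even among rules that know the filter and $\Sigma$.*

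*(a) Short memory. Suppose that $\sum_\ell|\beta_\ell|<\infty$ and $f$ has no zeros. Let $d^*=d^*(\theta/|\sum_\ell\beta_\ell|)$ satisfy (4) and $L^5\le d^*\le\tau/L^8$. Take $d_\pm=\lfloor(1\pm\varepsilon)d^*\rfloor$.*

*(b) Long memory. Suppose that $f(\omega)\asymp|\omega|^{a-1}$ on $[-\pi,\pi]$ with $a\in(0,1)$, and that $\log(p/\alpha)=O(\log\tau)$. Let $D=(L/\|\theta\|_\infty^2)^{1/a}\to\infty$, with $D\le\tau^{1-c}$ for a fixed $c>0$. Take $d_\pm=\lfloor c_\pm D\rfloor$ for suitable constants $c_\pm>0$.*

## 3 Conclusion

Under arbitrary spatial correlation, the first-order minimax delay is an explicit function of the ordered change sizes, and counting exceedances attains it. For linear processes with short memory, the same delay is attainable without knowing the filter. False alarms remain controlled for all filters.

The optimality is a worst-case statement over $\Sigma$. For a particular matrix, such as the identity, dense changes can be found sooner. The self-normalised rule needs a bound on $\kappa$ and a history longer than the delay by a power of $L$. We have not optimised those powers or the lower-order constants, and we have not studied numerical performance.

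## 4 Proofs of the theoretical results

Throughout, $x=\sqrt{\log(L/\delta)}$, so that $x\ge\sqrt{\log25}>1.75$.

*Proof of Theorem 1.* We use only that, without a change, each flag has probability at most $12e^{-\lambda}$. For (1) the Gaussian tail bound gives $2e^{-\lambda}$.

By Markov's inequality, a triple $(t,w,k)$ causes an alarm with probability at most
$$
12(p/k)e^{-\lambda_{t,w,k}}=12\alpha w/(tL_t^7).
$$
We have $|\mathcal K|\le2L_t$ and $\sum_{w\in\mathcal G_t}w\le L_t^2\sum_{i:2^i\mid t}2^i$. For $i\le b$, the interval $[2^b,2^{b+1})$ contains $2^{b-i}$ multiples $t$ of $2^i$. Each has $2^i/t\le2^{i-b}$ and $L_t\ge25+b/2$. Hence
$$
\mathbb P(\hat\tau<\infty)\le24\alpha\sum_{t\ge1}\sum_{i:2^i\mid t}\frac{2^i}{tL_t^4}\le24\alpha\sum_{b\ge0}\frac{b+1}{(25+b/2)^4}\le384\alpha\sum_{m\ge50}m^{-3}<\alpha.\qquad\square
$$

The next lemma applies to both flagging rules.

**Lemma 7.** *Let $d\le\tau\sqrt L$ and $k\le p$. There are $t\le\tau+d$, $w\in\mathcal G_t$ and $k'\in\mathcal K$ such that, with $\lambda=\lambda_{t,w,k'}$,*
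$$
\tau\le t-w\le\tau+2d/L,\quad w\ge(1-4/L)d,\quad\sqrt{2\lambda}\le z_k(d)+5x,\quad\lambda\le3L.
$$
*If each of $k$ given coordinates is flagged at $(t,w,\lambda)$ with probability at least $1-\delta/2$, then $\mathbb P(\hat\tau\le\tau+d)\ge1-\delta$.*

*Proof.* Take the least $i\ge0$ with $2^i\ge d/L$. Round $\tau$ up and $\tau+d$ down to multiples of $2^i$, and call the results $t-w$ and $t$. Each rounding moves its argument by at most $2^i-1\le2d/L$. Also $w/2^i\le L\le L_t$. This gives $w\in\mathcal G_t$ and the first two claims.

Let $k'$ be the largest power of two not exceeding $(k+1)/2$, so that $k'\ge k/4$. Since $L_t\le2L$,
$$
\lambda\le z_k(d)^2/2+\log5+7\log(2L)\le z_k(d)^2/2+10\log L.
$$
This gives both bounds on $\lambda$. If $\hat\tau>t$, then at least $k-k'+1\ge k/2$ of the given coordinates are unflagged. By Markov's inequality this has probability at most $\delta$. □

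*Proof of Theorem 2.* Let $d'=\min\{d,\lfloor\tau\sqrt L\rfloor\}$. Then $h(d')\ge(1-L^{-1/2})h(d)$, and so $z_k(d')\le z_k(d)+1$. Apply Lemma 7 with $d'$, and put $u=t-w\le(1+2L^{-1/2})\tau$. We have $\mathbb ET_j=\theta_j\tau\sqrt{w/(ut)}$ and
$$
\frac{\tau^2w}{ut}\ge\frac\tau u\cdot\frac w{d'}\cdot h(d')\ge(1-4L^{-1/2})h(d).
$$
For each of the $k$ largest coordinates of $\theta$, condition (2) now gives
$$
|\mathbb ET_j|\ge(1-4L^{-1/2})\{z_k(d)+60x\}\ge z_k(d)-4\sqrt2+12x\ge\sqrt{2\lambda}+2x.
$$
Such a coordinate is unflagged with probability at most $e^{-2x^2}\le\delta/2$. Lemma 7 completes the proof. □

The lower bound combines a pigeonhole argument over change times, as in Lai (1998), with a nested factor model. We first record a truncated second moment bound of a standard kind (Ingster and Suslina, 2003).

**Lemma 8.** *Let $M\in\mathbb N$, $a\in(0,1]$ and $m=(\sqrt{2\log(M/a)}-4x)_+$. Let $P=N(0,I_M)$, and obtain $Q$ by adding $m$ to one uniformly chosen coordinate. If $0\le\psi\le1$ and $P\psi\le a$, then $Q\psi\le P\psi+2e^{-2x^2}$.*

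*Proof.* Assume $m>0$, and let $\Lambda_i=e^{mg_i-m^2/2}\mathbf 1\{g_i\le m+2x\}$ for $g\in\mathbb R^M$. Then $P\Lambda_i\le1$ and
$$
\Lambda_i\le e^{m(m+4x)/2}\le(M/a)e^{-8x^2}.
$$
So the average $\bar\Lambda$ has $P$-variance at most $e^{-8x^2}/a$. The truncation removes $Q$-mass at most $e^{-2x^2}$. By the Cauchy–Schwarz inequality,
$$
Q\psi\le e^{-2x^2}+P(\psi\bar\Lambda)\le e^{-2x^2}+P\psi+e^{-4x^2}.\qquad\square
$$

*Proof of Theorem 3.* **Step 1: the correlation matrix.** Put
$$
\alpha_0=\alpha\min\{1,dL/\tau\}\le2L\alpha h(d)/\tau,\qquad M=\lfloor p/(2s)\rfloor,\qquad R=\lceil\log_2(2p)\rceil\le2L-1.
$$
Call an integer $r\ge0$ a *level* if $R2^r\le s$. There are at most $R$ levels. For each level let $M_r=\lfloor s/(R2^r)\rfloor$. Define
$$
m=\big(\sqrt{2\log(M/\alpha_0)}-4x\big)_+,\qquad m_r=\big(\sqrt{2\log M_r}-4x\big)_+.
$$
Since $M\ge p/(4s)$, we have $m\ge z_s(d)-6x$, which is positive by (3).

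Form $M$ disjoint groups of coordinates. Each group has $s$ *core* coordinates and, for every level $r$, a further $M_r$ *blocks* of $2^r$ coordinates. A group thus has at most $2s$ coordinates.

Take independent standard normal factors $g_i$ and $g_{i,r,b}$. Set every core coordinate of group $i$ equal to $g_i$. Set every coordinate in its $b$th block at level $r$ equal to
$$
(mg_i+m_rg_{i,r,b})/\sqrt{m^2+m_r^2}.
$$
Give each remaining coordinate a factor of its own. Write the resulting vector as $Ag$, and let $\Sigma=AA^\top\in\mathcal C$.

**Step 2: the shift.** Choose a group $I$ and, for each level, a block index $b_r$, all uniformly and independently. Let $v$ have entry $m$ at the factor $g_I$, entry $m_r$ at each $g_{I,r,b_r}$, and zeros elsewhere. Then $\|Av\|_0\le2s$.

Fix $k\le s$ and let $r=\lceil\log_2k\rceil$. If $r$ is a level, the chosen block gives at least $k$ entries of $Av$ equal to
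$$
\sqrt{m^2+m_r^2}\ge\sqrt{2\log(MM_r/\alpha_0)}-6x,
$$
and $MM_r\ge p/(16Rk)$. Otherwise $s<2Rk$, so $M\ge p/(8Rk)$, and the core gives $s\ge k$ entries equal to $m$. In both cases,
$$
(Av)_{(k)}\ge z_k(d)-\sqrt{2\log(64L^2)}-6x\ge z_k(d)-9x.\tag{6}
$$

Let $P$ and $Q$ be the laws of $g$ and $g+v$. Given $I$, the levels involve independent families of factors. By Lemma 8 with $a=1$, removing all the shifts $m_r$ changes $Q$ by at most $2Re^{-2x^2}$ in total variation. Now apply Lemma 8 to $(g_i)$ with $a=\alpha_0$, integrating out the other factors. For every test $\psi$ we obtain
$$
P\psi\le\alpha_0\quad\Longrightarrow\quad Q\psi\le\alpha_0+2(R+1)e^{-2x^2}\le\alpha+\delta.\tag{7}
$$

**Step 3: the change time.** There are $\lceil\tau/L\rceil$ admissible values of $\tau'$, and any integer lies in at most $d$ of the intervals $(\tau',\tau'+d]$. So for some admissible $\tau'$, the event $E=\{\tau'<\tilde\tau\le\tau'+d\}$ has probability at most $\alpha_0$ when $X_t=W_t$.

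Let $e\in\mathbb R^{\tau'+d}$ be the centred unit vector that is constant apart from an upward jump after $\tau'$. The jump is
$$
J=\sqrt{(\tau'+d)/(\tau'd)}\ge h(d)^{-1/2}.
$$
Write $(W_1,\dots,W_{\tau'+d})=AG$, where $G$ has independent standard normal entries. Adding $ve^\top$ to $G$ produces a change $\theta'=JAv$ at $\tau'$. By (3) and (6), this change belongs to $\mathcal A(\tau,\theta)$.

In the experiment that observes the shifted matrix $G$, the statistic $Ge\sim N(v,I)$ is sufficient for $v$. Apply (7) to $\psi=\mathbb P(E\mid Ge)$. The average of $\mathbb P(E)$ over $v$ is at most $\alpha+\delta$, which proves the first claim.

For equal magnitudes, omit the blocks and take $M=\lfloor p/s\rfloor$. Then $Av$ has exactly $s$ nonzero entries, each equal to $m\ge z_s(d)-6x$, and the same argument applies. □

*Proof of Corollary 4.* By (4), $L\to\infty$. Take $\delta=1/L$, so that $x=o(z_s(d^*))$. Since $d^*\to\infty$ and $d^*=O(\tau)$, there is $c>0$ such that eventually
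$$
h(d_+)\ge(1+c)h(d^*),\qquad h(d_-)\le(1-c)h(d^*-1).
$$
The definition of $d^*$ and the monotonicity of $z_k$ give (2) at $d_+$ and (3) at $d_-$, each with a margin proportional to $z_k$. Replacing $\tau$ by an admissible $\tau'$ multiplies $h$ by at least $1-1/L$, and increases neither $z_k$ nor $L$. Theorems 2 and 3 now give (i) and (ii).

For the Euclidean class, note that
$$
\sum_{k\le s}z_k(d)^2=sz_s(d)^2+2\log(s^s/s!)\le s\{z_s(d)^2+2\}.
$$
By the triangle inequality in $\mathbb R^s$, every member of the class satisfies (2) once $\eta\sqrt{h(d)/s}\ge z_s(d)+\sqrt2+60x$. This gives (i), and the last part of Theorem 3 gives (ii).

Finally, let $\ell=\log\{p\tau/(s\alpha d^*)\}$. If $d^*=o(\tau)$, then $\ell\to\infty$ and $d^*\sim2s\ell/\eta^2$. Substitution gives $\ell\sim\log\{p\tau\eta^2/(s^2\alpha)\}$. □

For Theorem 5 we need two concentration inequalities. Let $(\xi_\ell)$ be the innovations of one coordinate. There is a universal $K_1\ge1$ such that, for $\lambda>0$, each of the following holds with probability at least $1-2e^{-\lambda}$:
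$$
\Big|\sum_\ell c_\ell\xi_\ell\Big|\le\min\big\{\kappa\sqrt{2\lambda}\|c\|_2,\ \sqrt{2\lambda}\|c\|_2+K_1\kappa^3\lambda\|c\|_\infty\big\},\tag{8}
$$
$$
\big|\|V\|_2-\sqrt{\operatorname{tr}\mathrm{Cov}(V)}\big|\le K_1\kappa^2\sqrt{\lambda\|\mathrm{Cov}(V)\|_{\rm op}}.\tag{9}
$$
Here $c$ is any square-summable sequence, and $V$ is any finite vector that is linear in $\xi$. Inequality (8) combines the Chernoff bound with Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), using $\mathbb E|\xi_\ell|^q\le\frac{q!}2(K_1\kappa^3)^{q-2}$ for $q\ge3$. Inequality (9) is Theorem 2.1 of Rudelson and Vershynin (2013). Both pass to infinite sums by $L^2$ approximation. We set $K_0=4000K_1^4$.

The next lemma shows that a few large eigenvalues of a stationary covariance matrix can be removed by a short filter. It is a finite-dimensional form of the definitizing polynomial of Iohvidov and Krein (1959), and its proof includes the finite-dimensional case of Pontryagin's invariant subspace theorem. We identify a polynomial with its coefficient vector.

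**Lemma 9.** *Let $T$ be an $N\times N$ Hermitian Toeplitz matrix with at most $r<N$ negative eigenvalues. There are $\zeta_1,\dots,\zeta_r$ in the closed unit disc such that $b^*Tb\ge0$ whenever*
$$
b(z)=u(z)\prod_{i\le r}(1-\zeta_iz),\qquad\deg u\le N-1-r.
$$

*Proof.* We may assume that $T$ is nonsingular. The general case follows by applying the result to $T+\epsilon I$ and extracting convergent $\zeta_i$ as $\epsilon\downarrow0$. Let $r'\le r$ be the number of negative eigenvalues, and put $[b,c]=c^*Tb$.

Since $T$ is Toeplitz, multiplication by $z$ preserves this form on polynomials of degree at most $N-2$. Witt's theorem states that an injective isometry on a subspace of a finite-dimensional nondegenerate Hermitian space extends to the whole space. Let $U$ be such an extension.

We claim that any isometry of a space with $a_+$ positive and $a_-$ negative squares has a nonnegative invariant subspace of dimension $a_+$. Use induction on the dimension. Take an eigenvector $v$, and note that its orthogonal complement $v^\perp$ under the form is invariant.

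- If $[v,v]\ne0$, apply the induction hypothesis to $v^\perp$, and adjoin $v$ when $[v,v]>0$.
- If $[v,v]=0$, apply it to $v^\perp/\mathbb Cv$, which has signature $(a_+-1,a_--1)$, and take the preimage.

Thus $U$ has a nonnegative invariant subspace $\mathcal N$ of codimension $r'$. Let $q$ be the characteristic polynomial of the map induced by $U$ on $\mathbb C^N/\mathcal N$. By the Cayley–Hamilton theorem, $q(U)$ maps into $\mathcal N$. If $\deg u\le N-1-r'$, then $qu=q(U)u$, and so $[qu,qu]\ge0$.

Finally, $[b,b]$ is a linear functional of the function $|b|^2$ on the unit circle. On that circle, each factor $z-a$ of $q$ has modulus proportional to $|1-\zeta z|$, where $\zeta=\bar a$ if $|a|\le1$ and $\zeta=1/a$ otherwise. Replace each factor in this way, and set the remaining $r-r'$ values $\zeta_i$ to zero. □

**Lemma 10.** *Assume (A) and no change. For $\lambda\ge1$, the flag (5) is raised with probability at most $12e^{-\lambda}$.*

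*Proof.* We may assume $n\ge2$ and $\nu\le1$. Put
$$
r=\lceil4K_1^2\kappa^4\lambda\rceil,\qquad\rho=32r^2\log(en)/n.
$$
Then $5\rho\le\nu\le1$. The sequences $y$ and $y'$ are centred, weakly stationary and linear in $\xi$. Let $\Gamma$ and $\Gamma'$ be the covariance matrices of $2n$ consecutive terms of each. Let $\gamma$ and $\gamma'$ be their $r$th largest eigenvalues.

For a polynomial $b$, write $(b\star y)_i=\sum_lb_ly_{i+l}$. Function norms refer to the uniform probability measure on the unit circle. Suppose that, for $i$ in a set $\mathcal I$, these sums involve only $y_2,\dots,y_{3n}$. They are then Fourier coefficients of $b(1/z)\sum_{l=2}^{3n}y_lz^l$. Hence
$$
\max_{i\in\mathcal I}|(b\star y)_i|\le\|b\|_{L^1}S,\qquad\sum_{i\in\mathcal I}|(b\star y)_i|^2\le\|b\|_{L^2}^2S^2.\tag{10}
$$

**Step 1: the periodogram bounds $\gamma$.** We show that, with probability at least $1-8e^{-\lambda}$,
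$$
\gamma\le8S^2/n\quad\text{and}\quad\gamma'\le8S'^2/n.\tag{11}
$$
Assume $\gamma>0$. Let $u_1,\dots,u_r$ be real orthonormal eigenvectors of $\Gamma$ with eigenvalues $\gamma_l\ge\gamma$. For each $i\in\{2,\dots,n+1\}$, the vector $((u_l\star y)_i/\sqrt{\gamma_l})_{l\le r}$ has identity covariance. By (9) and the choice of $r$,
$$
\sum_{l\le r}(u_l\star y)_i^2\ge r\gamma/4
$$
with probability at least $1-2e^{-\lambda}$. By Markov's inequality, this holds for at least $n/2$ values of $i$ with probability at least $1-4e^{-\lambda}$. Summing over $i$ and using (10) gives $nr\gamma/8\le rS^2$. The same argument applies to $y'$.

**Step 2: a filter close to the identity.** We build a predictor of small $L^2$ norm and square it to obtain a small $L^1$ norm. This device comes from adaptive denoising (Juditsky and Nemirovski, 2009; Harchaoui et al., 2018).

Apply Lemma 9 to $\gamma I-\Gamma$ and to $\gamma'I-\Gamma'$. This gives $\zeta_1,\dots,\zeta_{2r}$. With $q(z)=\prod_{i\le2r}(1-\zeta_iz)$, every $b=qu$ with $\deg u\le2n-1-2r$ satisfies
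$$
\mathbb E|(b\star y)_0|^2\le\gamma\|b\|_{L^2}^2,\qquad\mathbb E|(b\star y')_0|^2\le\gamma'\|b\|_{L^2}^2.\tag{12}
$$

Let $m=\lfloor n/(4r)\rfloor\ge\max\{2,n/(8r)\}$ and $\varrho=m^{-1/m}$. Define
$$
\phi(z)=(1-z)\frac{1-(\varrho z)^m}{1-\varrho z},\qquad\Phi(z)=\prod_{i\le2r}\phi(\zeta_iz),\qquad\Psi=\Phi(2-\Phi).
$$
The function $\phi$ is a polynomial of degree $m$ with $\phi(0)=1$. On the unit circle $|1-\varrho z|^2\ge\varrho|1-z|^2$. By the maximum principle, on the closed disc,
$$
|\phi|\le(1+1/m)\varrho^{-1/2}\le e^{\log(en)/m}.
$$
Therefore $\|\Phi\|_{L^\infty}^2\le e^\rho$ and $\|\Psi\|_{L^\infty}\le4$. Also, $\Psi$ equals $q$ times a polynomial of degree at most $n-2r$.

Since $\Phi(0)=1$, the polynomial $1-\Psi=(1-\Phi)^2$ contains only the powers $z^2,\dots,z^n$. Moreover,
$$
\|1-\Psi\|_{L^1}=\|1-\Phi\|_{L^2}^2=\|\Phi\|_{L^2}^2-1\le2\rho.
$$
Put $V_i=\operatorname{Re}(\Psi\star y)_i$ and $V'_0=\operatorname{Re}(\Psi\star y')_0$. By (10),
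$$
|V_i-y_i|\le2\rho S\qquad(0\le i\le n+1).\tag{13}
$$
Apply (12) to $b=u\Psi$ for real $u$ of degree less than $n$. By stationarity, and with $v^2=\mathrm{Var}(V_0)$,
$$
\|\mathrm{Cov}(V_2,\dots,V_{n+1})\|_{\rm op}\le16\gamma,\qquad v^2\le16\gamma,\qquad\mathrm{Var}(V'_0)\le16\gamma'.\tag{14}
$$

**Step 3: concentration of the filtered series.** The filter $\Psi$ is deterministic, so the $V_i$ are linear in $\xi$. Work on the event where (11) holds and (9) holds for $(V_2,\dots,V_{n+1})$. By (13) and (14),
$$
v\le\hat\sigma+2\rho S+K_1\kappa^2\sqrt{128\lambda}\,S/n\le\hat\sigma+3\rho S.
$$

Write $V_0=\sum_{\ell\in\mathbb Z}c_\ell\xi_{t-\ell}$, so that $\|c\|_2=v$. Time invariance of the filter gives $V'_0=\sum_\ell(c_\ell-c_{\ell-1})\xi_{t-\ell}$. By telescoping and the Cauchy–Schwarz inequality,
$$
\|c\|_\infty^2\le\sum_\ell|c_\ell^2-c_{\ell-1}^2|\le2v\sqrt{\mathrm{Var}(V'_0)}\le32\sqrt{\gamma\gamma'}\le256SS'/n.
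$$
If (8) also holds for $V_0$, then (13) yields
$$
|y_0|\le2\rho S+\min\big\{\kappa\sqrt{2\lambda}\,v,\ \sqrt{2\lambda}\,v+16K_1\kappa^3\lambda\sqrt{SS'/n}\big\}.
$$
Since $v+2\rho S\le\tilde\sigma$, this is at most the right side of (5). The excluded events have total probability at most $(8+2+2)e^{-\lambda}$. □

*Proof of Theorem 5.* Every $\lambda_{t,w,k}$ exceeds $1$, so (a) follows from Lemma 10 and the proof of Theorem 1.

For (b), take $(t,w,\lambda)$ from Lemma 7. Then
$$
t\le2\tau,\qquad d/2\le w\le d,\qquad\tau/(10d)\le n\le\tau.
$$
For $K$ large, $n\ge2$ and $\nu\le9K_0\kappa^8L^3/n\le1$. Fix one of the $k$ largest coordinates of $\theta$. Since $t-2w\le\tau$, the statistics $\hat\sigma$, $S$ and $S'$ use only pre-change data. At most $2d/L$ observations in the baseline of $y_0$ follow the change. Hence
$$
\sqrt w\,|\mathbb Ey_0|\ge(1-6/L)\sqrt d\,\theta_{(k)},\qquad\sqrt{w\,\mathrm{Var}(y_l)}\le\sigma+B/\sqrt n\le\bar\sigma.\tag{15}
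$$

Let $u$ be a unit vector. The noise in $\sum_lu_ly_l$ is a combination of $W_1,\dots,W_t$ whose coefficient vector has norm at most $2/\sqrt w$. For $\sum_lu_ly'_l$ the norm is at most $4/w$, because moving a block average by one step changes it by $w^{-1}$ times a difference of two observations. The two variances are thus at most $4B^2/w$ and $16B^2/w^2$.

By Bernstein's inequality for derivatives of polynomials, $S$ and $S'$ are at most twice the corresponding maxima over $20n$ equally spaced points. Apply (8) to the real and imaginary parts at these points, and apply (9) to $(y_2,\dots,y_{n+1})$, all with $3L$ in place of $\lambda$. Outside an event of probability $(160n+2)e^{-3L}\le\delta/4$, we obtain
$$
\sqrt w\,\hat\sigma\le\sigma+K_2\kappa^2B\sqrt{L/n},\qquad\max\{\sqrt w\,S,\ wS'\}\le K_2\kappa B\sqrt{nL},
$$
with $K_2$ universal. Up to universal factors, it follows that
$$
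\sqrt w\,\nu S\lesssim\kappa^9BL^{7/2}\sqrt{d/\tau},\qquad\sqrt{w\lambda SS'/n}\lesssim\kappa BLd^{-1/4}.
$$
For $K$ large, $\sqrt w$ times the right side of (5) is therefore at most $\sqrt{2\lambda}\,\bar\sigma\le\{z_k(d)+5x\}\bar\sigma$.

By (8) and (15), $\sqrt w\,|y_0-\mathbb Ey_0|\le2\kappa x\bar\sigma$ with probability at least $1-\delta/4$. Since $6z_k(d)/L\le2$, for $K$ large we also have
$$
(1-6/L)\{z_k(d)+K\kappa x\}>z_k(d)+5x+2\kappa x.
$$
So the coordinate is flagged with probability at least $1-\delta/2$, and Lemma 7 gives (b).

For (c), only Step 3 in the proof of Theorem 3 changes. The rows of $G$ are now independent $N(0,\Gamma)$, where $\Gamma$ is the Toeplitz matrix with symbol $f$. Let $e_0$ be the indicator of the last $d$ times. Parseval's identity and the Cauchy–Schwarz inequality give
$$
e_0^\top\Gamma^{-1}e_0=\sup_{u\ne0}\frac{(u^\top e_0)^2}{u^\top\Gamma u}\le H(d).
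$$
Take $e=e_0/(e_0^\top\Gamma^{-1}e_0)^{1/2}$, whose jump is at least $H(d)^{-1/2}$. After the shift by $ve^\top$, the statistic $G\Gamma^{-1}e\sim N(v,I)$ is sufficient. The rest of the argument is unchanged. □

*Proof of Corollary 6.* Take $\delta=1/L$ in both parts.

In (a), take $B=\sum_\ell|\beta_\ell|$. Both $f$ and $1/f$ are continuous, so Fejér's theorem gives
$$
w^{-1}\mathrm{Var}(W_{1,j}+\dots+W_{w,j})\to f(0),\qquad H(d)/d\to1/f(0).
$$
The range $L^5\le d^*\le\tau/L^8$ ensures that $h(d_\pm)\sim d_\pm$, and that we may take $\bar\sigma\to\sqrt{f(0)}=|\sum_\ell\beta_\ell|$. The proof of Corollary 4 now applies, with Theorem 5(b) and (c) in place of Theorems 2 and 3.

In (b), the bound $\sin^2(d\omega/2)/\sin^2(\omega/2)\le\min\{d^2,\pi^2/\omega^2\}$ shows that $H(d)\lesssim d^a$ and that we may take $\sigma^2\lesssim d^{1-a}$. The Fourier transform of a unit vector in $\mathbb R^{2\tau}$ has squared modulus at most $2\tau$. Splitting the spectral integral at $|\omega|=1/\tau$ therefore allows $B^2\lesssim\tau^{1-a}$. Hence
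$$
\bar\sigma/\sqrt d\lesssim d^{-a/2}+L^{7/2}\tau^{-a/2}=d^{-a/2}+o(D^{-a/2}).
$$
Since $\|\theta\|_\infty=\sqrt L\,D^{-a/2}$, Theorem 5(b) applies at $d_+$ with $k=1$ when $c_+$ is large. This holds uniformly over $\mathcal A(\tau,\theta)$.

For $c_-\le1$ and $k\le s$, we have $z_k(d_-)^2\ge2c\log\tau\gtrsim L$. On the other hand, $\sqrt{H(d_-)}\,\theta_{(k)}\lesssim c_-^{a/2}\sqrt L$ and $x=o(\sqrt L)$. So Theorem 5(c) applies at $d_-$ when $c_-$ is small. □
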